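# How reproducible are fixed point clusters? The number and the spread of the variants of a cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed point clustering is meant to turn a subjectively marked data subset into a reproducible cluster, but repeated analyses can end in slightly different variants. This paper determines how many variants there are and how much they differ.

In fixed dimension, let the data be i.i.d. with a continuous density around a nondegenerate theoretical cluster. Then the expected number of variants converges to $1/|\det(I-J)|$, where $J$ is the Jacobian of the population iteration. The number of points on which the variants disagree is bounded in probability.

For $n$ Gaussian points in dimension $p\to\infty$, with a fixed level $\alpha<1/2$ and $p^{3/2}\ll n\le\exp(p^{1/20})$, all fixed point clusters containing a fixed fraction of the data are described. The logarithm of their number and the largest difference between two of them are of order $p^{3/2}$. The number of points whose membership depends on the variant is of order $\min(n,p^2)$. All leading constants are found. In the same setting, an additional exchange step reduces the difference between any two results to $o(p^{3/2})$.

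**Key words:** Mahalanobis distance, outliers, reproducibility, Kac–Rice formula, high-dimensional data

## 1 Introduction

A cluster analysis should give the same answer when it is repeated. This is a particular concern when clusters are first marked by eye. Hennig and Christlieb (2002) therefore proposed to use the marked points only as the start of an iteration, which replaces the current subset by all points that are not outliers with respect to it. The result is a fixed point cluster (FPC). The purpose is to make the cluster reproducible and to settle which points belong to it.

Their own example shows that this does not quite succeed. They repeated the analysis of 74159 spectra in six variables seven times. The same four patterns appeared each time, but three of them also occurred in variants that differed in up to 40 points. Do such variants disappear in larger samples, or does the disagreement grow? How many are there, and what happens with more variables?

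The available asymptotic theory is too coarse for these questions. Hennig (2003) proves consistency results for regression FPCs, and Hennig (2005) compares crisp with smoothly weighted Mahalanobis FPCs. Related trimming estimators have been expanded up to errors $o_P(n^{-1/2})$ (Cator and Lopuhaä, 2012; Johansen and Nielsen, 2013). Such an error can still move an unbounded number of points across the cluster boundary.

Two other lines of work are closer. For $k$-means, the influence of a point on its own cluster is known to create many fixed points when the dimension is large relative to the sample size (Slonim, Aharoni and Crammer, 2013; Silva-Sánchez and Lederman, 2025). The same influence appears below, where it turns out not to fade as the sample grows. Crossings of empirical distribution functions (Nair, Shepp and Klass, 1986) are a one-dimensional relative of our counting problem.

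The aim of this paper is to describe FPCs at the level of individual points. There are three results:

1. In fixed dimension, the mean number of variants of a nondegenerate cluster has an explicit limit, and their disagreement stays bounded. No parametric model is needed (Section 3).
2. For Gaussian data in high dimension, the number of variants, their largest difference and the number of ambiguous points are determined with exact leading constants (Section 4.1).
3. In that setting, a simple modification of the algorithm removes the leading term of the difference (Section 4.2).

## 2 Fixed point clusters and their variants

### 2.1 *Definition*

Let $x_1,\dots,x_n\in\mathbb R^p$. A subset $g$ of the indices is identified with its indicator vector. Write $n(g)$, $m(g)$ and $S(g)$ for its size, mean and maximum likelihood covariance matrix. Only subsets with nonsingular $S(g)$ are considered. Put $c=\chi^2_{p;1-\alpha}$ and

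$$D_g(x)=(x-m(g))'S(g)^{-1}(x-m(g)),\qquad g^+=\{i: D_g(x_i)\le c\}.$$

**Definition 1** *A subset $g$ is an FPC if $g^+=g$. For a family $\mathcal F$ of FPCs:*

- *$\operatorname{diam}(\mathcal F)$ is the largest number of points in which two members differ;*
- *$\operatorname{amb}(\mathcal F)$ is the number of ambiguous points, that is, points belonging to some but not all members.*

*The family of all FPCs with at least $\beta n$ points is denoted by $\mathcal F_\beta$.*

### 2.2 *Computation*

The fixed point algorithm iterates $g\mapsto g^+$. If $c>p$ and no singular covariance matrix occurs, it reaches an FPC in finitely many steps (Hennig and Christlieb, 2002, Theorem 2). We use a close relative of the decreasing function in that proof:

$$L(g)=\log\det S(g)-(c-p)\log n(g).\tag{1}$$

## 3 Variants in fixed dimension

Let $q(x)\in\mathbb R^d$, $d=p(p+3)/2$, collect the monomials of degree one and two in $x$. A moment vector $\theta\in\mathbb R^d$ determines a mean and a covariance matrix. If the latter is positive definite, let $E(\theta)$ be the ellipsoid on which the squared Mahalanobis distance is at most $c$.

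For a distribution $P$ with $P(E(\theta))>0$, the population version of the algorithm is

$$\Gamma(\theta)=\mathbb E[q(x)\mid x\in E(\theta)].$$

A fixed point of $\Gamma$ is called a theoretical FPC.

**Theorem 2** *Let the data be i.i.d. from $P$, and let $\theta^*$ be a theoretical FPC. Assume that $P$ has a continuous density on an open set containing $E(\theta^*)$, and that $J=\Gamma'(\theta^*)$ satisfies $\det(I-J)\ne0$. Let $U$ be a sufficiently small closed ball around $\theta^*$, and let $\mathcal V$ be the family of FPCs whose moment vector lies in $U$. Then, as $n\to\infty$,*

$$\mathbb E|\mathcal V|\to\frac1{|\det(I-J)|},\qquad \operatorname{amb}(\mathcal V)=O_P(1).$$

*If $|\det(I-J)|<1$, then $\liminf\Pr(|\mathcal V|\ge2)>0$.*

All proofs are given in the appendix. Nothing is assumed about $P$ away from the cluster. For Gaussian data the statement becomes global and explicit.

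**Corollary 3** *Let the data be i.i.d. nonsingular Gaussian, with $p$ and $c>p+2$ fixed. Write $\pi_j=\Pr(\chi^2_{p+j}\le\rho)$, where $\rho$ is the unique positive solution of $\rho\pi_0=c\pi_2$, and let $0<\beta<\pi_0$. With probability tending to one, every run started from at least $\beta n$ points ends in $\mathcal F_\beta$. Moreover $\operatorname{amb}(\mathcal F_\beta)=O_P(1)$, $\liminf\Pr(|\mathcal F_\beta|\ge2)>0$, and*

$$\mathbb E|\mathcal F_\beta|\to\Big(\frac{\pi_0}{\pi_2}\Big)^{p}\Big(\frac{\pi_2}{\pi_4}\Big)^{p(p+1)/2-1}\frac{2}{(p+2)\pi_4/\pi_2-p\,\pi_2/\pi_0}.\tag{2}$$

For $p=6$ the limit is about 270 at $\alpha=0.05$ and about 4 at $\alpha=0.01$. Thus variants persist even in an ideal cluster of arbitrarily large size.

## 4 Variants in high dimension

### 4.1 *Number and spread*

Fix $0<\alpha<1/2$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, $z=\Phi^{-1}(1-\alpha)$, and $H=\varphi/\Phi$. The function $w+H(w)$ increases from $0$ to $\infty$. Its derivative is the variance of a standard normal variable conditioned to be at most $w$. Define $u$ by $u+H(u)=z$, and put

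$$h=H(u),\qquad b=zh,\qquad v=1-b,\qquad W=\frac{h\,p^{3/2}}{\sqrt2},\qquad V=\varphi(1)h^2p^2.\tag{3}$$

The derivative at $u$ equals $v$, so $0<b<1$.

**Theorem 4** *Let the data be i.i.d. nonsingular Gaussian. Fix $0<\alpha<1/2$ and $0<\beta<\Phi(u)$. Let $p\to\infty$ with $n/p^{3/2}\to\infty$ and $\log n\le p^{1/20}$. With probability tending to one, the following hold.*

*(a) Every run started from at least $\beta n$ points ends in $\mathcal F_\beta$. Every member of $\mathcal F_\beta$ has $(\Phi(u)+o(1))n$ points.*

*(b) $\log_2|\mathcal F_\beta|=(1+o(1))\,W$.*

*(c) $\operatorname{diam}(\mathcal F_\beta)=(1+o(1))\,W/v$.*

*(d) With $\gamma=V/(n\varphi(u))$,*

$$\operatorname{amb}(\mathcal F_\beta)=(1+o(1))\,n\,[\Phi(u+\gamma)-\Phi(u-\gamma)].$$

*In particular, $\operatorname{amb}(\mathcal F_\beta)=(2+o(1))V$ if $n/p^2\to\infty$, whereas all but $o(n)$ points are ambiguous if $n/p^2\to0$.*

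Part (a) holds simultaneously for all starts, so the start may be chosen by looking at the data. The leading terms in (b) and (c) do not involve $n$.

### 4.2 *An exchange step*

When the algorithm has stopped, check whether adding or removing one point lowers $L$. If so, make such a change and restart the algorithm. By formula (5) below, the check needs only the distances already computed. The idea is that of Hartigan's (1975) method for $k$-means.

**Theorem 5** *Under the assumptions of Theorem 4, with probability tending to one, the modified algorithm terminates in $\mathcal F_\beta$ from every start with at least $\beta n$ points, and any two of these results differ in $o(p^{3/2})$ points.*

### 4.3 *Discussion*

The following picture explains the constants. Rescale the squared distances so that there is one point per unit near the boundary. Including a boundary point lowers its own distance by $W$ and that of a typical other point by $b$. Hence about $W$ points are outliers if excluded and non-outliers if included, which gives about $2^W$ choices. Including all of them draws in $bW$ further points, then $b^2W$, and so on, for a total of $W/v$.

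The choices can also be aligned with the direction of one given point. This moves its distance by up to $V$, which is much larger than $W$. So the two purposes of the method need different sample sizes. For $p^{3/2}\ll n\ll p^2$, any two variants agree on almost all points, yet almost every point is included in one variant and excluded from another.

For $\alpha=0.05$, one has $W\approx0.097p^{3/2}$, $W/v\approx0.125p^{3/2}$ and $2V\approx0.009p^2$. These are asymptotic values and should not be used for small $p$.

Contamination is easily added. An FPC of an enlarged dataset that contains only Gaussian points is also an FPC of the Gaussian sample. Conversely, by (13) below, all members of $\mathcal F_\beta$ remain FPCs with probability tending to one if the added points have true squared Mahalanobis distance at least $(1+\epsilon)p$, for a fixed $\epsilon>0$.

## 5 Conclusion

In fixed dimension, the variants of a nondegenerate FPC agree up to a bounded number of points, but even Gaussian clusters do not become exactly unique. In high dimension, the Gaussian disagreement follows a $p^{3/2}$ law, and the exchange step removes its leading term.

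Theorems 4 and 5 are proved only for Gaussian data, and their upper bound on $n$ is probably an artifact of the proof. They do not say which variant a particular start of the unmodified algorithm produces.

## Appendix

Put $y=(1,x')'$, $B_g=n(g)^{-1}\sum_{i\in g}y_iy_i'$ and $A_g=B_g^{-1}$. Then $\det B_g=\det S(g)$ and $D_g(x)=y'A_gy-1$, and the mean of $D_g$ over $g$ is $p$.

For a second subset $\tilde g$, write $s=\tilde g-g$, $\sigma=\sum s_i$, $N=n(g)$ and $\tilde N=n(\tilde g)$. Then

$$L(\tilde g)-L(g)=\log\det(I+M/\tilde N)+(c-p)\log(1-\sigma/\tilde N),\tag{4}$$

where

$$M=A_g^{1/2}\sum_i s_i(y_iy_i'-B_g)A_g^{1/2},\qquad \operatorname{tr}M=\sum_i s_i(D_g(x_i)-p).$$

For $c>p$, (4) is at most $\sum s_i(D_g(x_i)-c)/\tilde N$, strictly so if $\sigma\ne0$. Hence $L(g^+)<L(g)$ unless $g^+=g$. Adding ($+$) or removing ($-$) the point $i$ changes $L$ by

$$\log\Big(1\pm\frac{D_g(x_i)+1}{N}\Big)-(c+1)\log\Big(1\pm\frac1N\Big).\tag{5}$$

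### PROOF. (Theorem 2)

Let $\pi(\theta)=P(E(\theta))$ and $\Psi(\theta)=\pi(\theta)(\theta-\Gamma(\theta))$. Polar coordinates about the center of $E(\theta^*)$ show that $\pi$ and $\Gamma$ are continuously differentiable near $\theta^*$. With $\pi^*=\pi(\theta^*)$, we have $\Psi'(\theta^*)=\pi^*(I-J)$. For small $U$:

- $|\Psi(\theta)-\Psi(\tilde\theta)|\ge|\theta-\tilde\theta|/C$ on $U$.
- All $E(\theta)$, $\theta\in U$, contain a fixed ball on which the density is bounded away from zero.
- The shell $\mathcal S(\theta,r)=\bigcup_{\tilde\theta\in U,\,|\tilde\theta-\theta|\le r}E(\tilde\theta)\triangle E(\theta)$ has probability at most $Cr$.

**A counting formula.** Write $P=aQ+(1-a)P_1$, where $a>0$ and $Q$ is uniform on the fixed ball. Mark the $n_0$ points drawn from $Q$. The event $n_0<an/2$ can be discarded: it has exponentially small probability, and ellipsoids cut out only polynomially many subsets of the data.

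With $\mu=\int q\,dQ$, put

$$Y=\sum_{\text{marked}}(q(x_i)-\mu),\qquad G(\theta)=n_0(\theta-\mu)+\sum_{\text{unmarked}}(\theta-q(x_i))1\{x_i\in E(\theta)\}.$$

Members of $\mathcal V$ correspond bijectively to solutions of $G(\theta)=Y$ in $U$. Also, $G(\theta)$ is a sum of $n$ bounded i.i.d. terms and has expectation $n\Psi(\theta)$.

By van der Corput's estimate for polynomial phases (Stein and Wainger, 2001), the characteristic function of $q(x)$ under $Q$ is $O(|t|^{-1/2})$. Some power of it is therefore integrable, and the local limit theorem applies (Bhattacharya and Ranga Rao, 1976, Theorems 19.1 and 19.2). It states that, given $n_0$, the vector $Y$ has a density $f_{n_0}$ such that $n_0^{d/2}f_{n_0}(\sqrt{n_0}\,t)$ converges uniformly to a normal density and is at most $C(1+|t|)^{-d-1}$.

Condition on the marks and the unmarked points. Let $N(\theta)$ be the number of points in $E(\theta)$. The ball $U$ splits into finitely many sets on which the subset cut out by $E(\theta)$ is constant. On each of them, $G(\theta)=N(\theta)\theta+\text{const}$. A change of variables gives, for any nonnegative $w(\theta)$ determined by the conditioning,

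$$\mathbb E\sum_{\theta\in U:\,G(\theta)=Y}w(\theta)=\int_U\mathbb E\big[w(\theta)N(\theta)^df_{n_0}(G(\theta))\big]\,d\theta.\tag{6}$$

This is a piecewise linear form of the Kac–Rice formula (Azaïs and Wschebor, 2009).

**The mean.** Substitute $\theta=\theta^*+t/\sqrt n$. Since $|\mathbb EG(\theta)|\ge\sqrt n|t|/C$, Hoeffding's inequality and the density bound yield

$$\big\|n^{d/2}f_{n_0}(G(\theta))\big\|_{L^2}\le C(1+|t|)^{-d-1}.\tag{7}$$

For fixed $t$, we have $N(\theta)/n\to\pi^*$ and $n_0/n\to a$. Further, $G(\theta)/\sqrt n$ converges in law to $\pi^*(I-J)t+\Xi$, where $\Xi$ is normal with a law not depending on $t$. By dominated convergence, for some normal density $f$,

$$\mathbb E|\mathcal V|\to(\pi^*)^d\int\mathbb Ef(\pi^*(I-J)t+\Xi)\,dt=|\det(I-J)|^{-1}.$$

**The ambiguous points.** Let $w_K(\theta)$ indicate that at least one of the following occurs:

- $\mathcal S(\theta,K/n)$ contains more than $K^2$ points;
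- $G(\tilde\theta)=G(\theta)$ for some $\tilde\theta\in U$ with $|\tilde\theta-\theta|>K/n$.

The first event has probability at most $C/K$.

For the second, let $|\tilde\theta-\theta|\le r$. A summand of $G(\tilde\theta)-G(\theta)$ is $\tilde\theta-\theta$ times an indicator, plus a fixed bounded function times a difference of indicators of subsets of $\mathcal S(\theta,r)$. All these sets range over Vapnik–Chervonenkis (VC) classes of bounded dimension. For such classes, the expected supremum of the centered sum is at most $C\sqrt n$ times the $L^2$-norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Thus

$$\mathbb E\sup_{|\tilde\theta-\theta|\le r}\big|G(\tilde\theta)-G(\theta)-n(\Psi(\tilde\theta)-\Psi(\theta))\big|\le C\sqrt{nr}.$$

Markov's inequality on the annuli with radii $2^jK/n$ gives $\sup_\theta\mathbb Ew_K(\theta)\le CK^{-1/2}$.

If $\operatorname{amb}(\mathcal V)>K^2$, then $w_K=1$ at every solution. So (6), (7) and the Cauchy–Schwarz inequality give

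$$\mathbb E\big[|\mathcal V|\,;\ \operatorname{amb}(\mathcal V)>K^2\big]\le CK^{-1/4}+o(1).$$

This proves $\operatorname{amb}(\mathcal V)=O_P(1)$. It also gives

$$\mathbb E|\mathcal V|\le1+2^{K^2}\Pr(|\mathcal V|\ge2)+CK^{-1/4}+o(1),$$

which implies the last claim. ∎

### PROOF. (Corollary 3)

By affine invariance, take $P=N(0,I)$.

**The theoretical FPC.** If an ellipsoid has center $m\ne0$, reflection about $m$ shows that $m'(x-m)$ has negative conditional mean on it. A theoretical FPC is therefore centered at $0$.

Let its semiaxes be $a_j$. After rotation and rescaling, the conditional law has density proportional to $\exp(-\sum a_j^2t_j^2/2)$ on the unit ball, and the fixed point condition is $\mathbb Et_j^2=1/c$ for all $j$. Swapping two coordinates shows that $a_j>a_k$ implies $\mathbb Et_j^2<\mathbb Et_k^2$. Hence all $a_j^2$ equal some $\rho$. As $\rho$ grows, $\mathbb E|t|^2$ decreases strictly from $p/(p+2)$ to $0$. So there is exactly one solution, and it satisfies $\rho\pi_0=c\pi_2$.

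**The Jacobian.** Use mean and covariance matrix as coordinates. By symmetry, $J$ is block diagonal. Below, $x$ is conditioned on $|x|^2\le\rho$, so that its covariance matrix is $(\pi_2/\pi_0)I$.

Moving the center to $m$ gives the new mean $m-(\pi_2/\pi_0)m$ to first order. Replacing the covariance matrix by $(\pi_2/\pi_0)(I+\Delta)$ gives, to first order, the new matrix

$$(\pi_2/\pi_0)(I+\Delta)-\tfrac12\operatorname{Cov}(xx',x'\Delta x),$$

where

$$\operatorname{Cov}(xx',x'\Delta x)=2\frac{\pi_4}{\pi_0}\Delta+\Big(\frac{\pi_4}{\pi_0}-\frac{\pi_2^2}{\pi_0^2}\Big)(\operatorname{tr}\Delta)I.$$

Thus $I-J$ has the eigenvalue $\pi_2/\pi_0$ on locations, $\pi_4/\pi_2$ on traceless $\Delta$, and $((p+2)\pi_4/\pi_2-p\pi_2/\pi_0)/2$ on $\Delta=I$. The last is positive because it is a positive multiple of $\operatorname{Var}|x|^2$. It is below one because the conditional variance has a positive derivative in $\rho$. Hence $0<\det(I-J)<1$, and the reciprocal is the limit in (2).

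**All large FPCs lie in $\mathcal V$.** Take $U$ so small that $\pi(\theta)>\beta$ on $U$, and fix $0<\beta'\le\beta$. The following statements hold outside an event of exponentially small probability.

At least half of any subset $g$ lies in $\{D_g\le2p\}$. Uniform convergence over ellipsoids therefore gives $\det S(g)\ge(n(g)/n)^2/C$ whenever $n(g)\ge(1-p/c)\beta'n$, with $C$ independent of $\beta'$. Since also $\sum|x_i|^2\le2pn$, the moment vectors of these subsets lie in a compact set of nonsingular parameters. On this set the empirical versions of $\pi$ and $\Psi$ converge uniformly. Hence $\mathcal F_{\beta'}=\mathcal V=\mathcal F_\beta$, and Theorem 2 applies.

Finally, $L(g)+(c-p)\log n$ is bounded above for starts with at least $\beta n$ points. For the subsets just considered it is at least $(c-p-2)\log(n/n(g))-C$. If $\beta'$ is small, a run therefore cannot visit sizes between $(1-p/c)\beta'n$ and $\beta'n$. It cannot jump over them either, because $n(g^+)\ge(1-p/c)n(g)$. So it ends in $\mathcal F_{\beta'}$. ∎

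### PROOF. (Theorems 4 and 5)

Take $x_i\sim N(0,I)$. Passing to subsequences, assume that $n/p^2$ is either bounded or tends to infinity. All statements hold with probability tending to one. Constants $C$ depend only on $\alpha$ and $\beta$. The $o$-terms have deterministic bounds that are uniform in the subsets, points, directions and steps concerned.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Frobenius product and norm. Put

$$Z_i=y_iy_i'-I,\qquad Z(s)=\sum_i s_iZ_i,\qquad \ell=\log n,\qquad\psi(k)=p\sqrt k+k\ell,$$

$$\omega=n/W,\qquad\nu=\psi(n)/n,\qquad\eta=\nu p^{-1/4}\log\omega.$$

The assumptions imply $\eta\log^2\omega\to0$, and in particular $\nu=o(p^{1/4})$. Call an index set *negligible* if it has $o(W/\log\omega)$ elements. There are only $e^{o(W)}$ sets of such a size.

The plan is to compare every FPC with a reference subset outside which the points are conditionally independent. The first lemma uses a decoupling argument as in Adamczak et al. (2011).

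**Lemma 6** *Uniformly in $i$, $|y_i|^2=(1+o(1))p$ and $\|Z_i\|^2=(1+o(1))p^2$. If $s,\tilde s\in\{-1,0,1\}^n$ have at most $k$ and $j\le k$ nonzero entries, then*

$$\|Z(s)\|\le C\psi(k),\tag{8}$$

$$\Big|\sum_{i\ne i'}s_i\tilde s_{i'}\langle Z_i,Z_{i'}\rangle\Big|\le Ck\ell\,\psi(j),\tag{9}$$

$$\|Z(s)\|_{op}\le Ck\log(en/k)\qquad(p\le k\le n).\tag{10}$$

**Proof.** The first claims follow from $\chi^2$ tail bounds.

For fixed $\Delta$ with $\|\Delta\|=1$, the variable $\langle\Delta,Z_i\rangle$ is a centered Gaussian polynomial of degree at most two with variance at most 2. Diagonalization shows that its exponential moments at $\pm1/4$ are bounded. Thus

$$\Pr(|\langle\Delta,Z(s)\rangle|>t)\le2e^{Ck-t/4}.$$

A union bound over at most $(2en/k)^k$ vectors $s$ and a $1/4$-net of the unit sphere proves (10).

For disjoint supports, condition on $Z(\tilde s)$. A union bound over at most $(2n+1)^{2k}$ pairs, and over $k$, gives $|\langle Z(s),Z(\tilde s)\rangle|\le Ck\ell\|Z(\tilde s)\|$.

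The sum in (9) is four times the average of $\langle Z(s1_F),Z(\tilde s1_{F^c})\rangle$ over all index sets $F$. Its absolute value is therefore at most $Ck\ell\Lambda_j$, where $\Lambda_j$ is the maximum of $\|Z(\tilde s)\|$ over vectors with at most $j$ nonzero entries. Taking $\tilde s=s$ gives $\Lambda_k^2\le2kp^2+Ck\ell\Lambda_k$. This proves (8) and then (9). ∎

Choosing signs in (8) gives, for every matrix $\Delta$,

$$\sum_{i\in F}|\langle\Delta,Z_i\rangle|\le C\|\Delta\|\,kp^{1/4}\qquad\text{if }k\ge\max(|F|,W).\tag{11}$$

Let $\xi_i=(|x_i|^2-p)/\sqrt{2p}$, let $\bar\xi(g)$ be its mean over $g$, and let $R=\{i:\xi_i\le u\}$.

**Lemma 7** *If $n(g)\ge\beta n$, then $\|A_g-I\|+\|B_g-I\|\le C\nu$ and $n(g^+)\ge\beta n$. Every $g\in\mathcal F_\beta$ differs from $R$ in $o(n)$ points.*

**Proof.** For unit vectors $w$, the slab $\{|w'y|\le\epsilon\}$ has probability at most $C\epsilon$. Slabs have VC dimension $O(p)=o(n)$. So for a small fixed $\epsilon$, each contains at most $\beta n/2$ points, and $\|A_g\|_{op}\le C$. Now (8) gives the norm bounds.

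Since $A_g-I=-(B_g-I)+(B_g-I)A_g(B_g-I)$, we get $\operatorname{tr}(A_g-I)=-\sqrt{2p}\,(\bar\xi(g)+o(1))$. Consequently

$$D_g(x_i)-c=\sqrt{2p}\,\big(\xi_i-\bar\xi(g)-z+o(1)\big)+\langle A_g-I,Z_i\rangle.\tag{12}$$

By (8), the absolute values of the last terms sum to at most $C\nu^2n=o(n\sqrt p)$.

The empirical distribution function of the $\xi_i$ converges uniformly to $\Phi$, and $\sum\xi_i^2\le2n$. Hence $w=z+\bar\xi(g)$ is bounded, $g^+$ differs from $\{i:\xi_i\le w\}$ in $o(n)$ points, and $\bar\xi(g^+)=-H(w)+o(1)$. For an FPC this forces $w+H(w)=z+o(1)$, so $w=u+o(1)$.

For general $g$, let $u_\beta=\Phi^{-1}(\beta)<u$. Comparison with the smallest $\beta n$ values of $\xi_i$ gives $w\ge z-H(u_\beta)-o(1)$. Since $z-H(u_\beta)>u_\beta$, we have $n(g^+)\ge\beta n$. ∎

This proves Theorem 4(a).

Choose $\delta\to0$ so slowly that $\eta\log^2\omega$ and all relative errors in the preceding proof are $o(\delta)$. If $n/p^2\to\infty$, require also $p^2=o(\delta n)$. Call $g$ *central* if it differs from $R$ in at most $\sqrt\delta\,n$ points. For central $g$,

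$$\frac{n(g)}n=\Phi(u)+o(1),\qquad\frac{\operatorname{tr}(A_g-I)}{\sqrt{2p}}=h+o(1),\qquad\|A_g-I\|_{op}=o(1).\tag{13}$$

To see the last claim, note that $\|\mathbb EZ(R)\|_{op}=O(n/\sqrt p)$ by rotational symmetry. Bernstein's inequality on a net bounds the fluctuation of $Z(R)$ by $O(\sqrt{np})$, and (10) bounds $Z(g-R)$ by $o(n)$.

Rescale the distances by

$$\lambda=\frac{n\varphi(u)}{\sqrt{2p}},\qquad r_g(x)=\lambda(D_g(x)-c).$$

For central $g$ we have $\lambda p^2/n(g)=(1+o(1))W$ and $\lambda(c-p)/n(g)=b+o(1)$.

**Lemma 8** *Let $g,\tilde g$ be central and differ in at most $k$ points, where $W\le k\le n$. Put $\Delta=A_{\tilde g}-A_g$, $\tau=-\lambda\operatorname{tr}\Delta$ and $\varepsilon_i=\lambda\langle\Delta,Z_i\rangle+Ws_i$, so that*

$$r_{\tilde g}(x_i)=r_g(x_i)-\tau-Ws_i+\varepsilon_i.\tag{14}$$

*Then:*

*(a) $\lambda\|\Delta\|\le Ckp^{-1/4}$.*

*(b) $\tau=b\sigma+\tilde N^{-1}\sum s_ir_g(x_i)+o(k)$.*

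*(c) $\sum_{i\in F}|\varepsilon_i|=o(kW)$ whenever $|F|\le W$, and $\varepsilon_i=o(k)$ for all but $o(W/\log^2\omega)$ indices.*

**Proof.** We have

$$\Delta=-N^{-1}A_g\big[Z(s)-\sigma(B_{\tilde g}-I)\big]A_{\tilde g}.\tag{15}$$

Together with (8) this gives (a).

Summing $D_{\tilde g}-D_g$ over $\tilde g$ gives $\tilde N\langle\Delta,B_{\tilde g}\rangle=-\sum s_i(D_g(x_i)-p)$. Since $\lambda|\langle\Delta,B_{\tilde g}-I\rangle|\le Ck\nu p^{-1/4}=o(k)$, (b) follows.

By (15) and (10),

$$\|N\Delta+Z(s)\|\le C\nu(\|Z(s)\|_{op}+k)\le C\nu k\log\omega.$$

Split off from $\varepsilon_i$ the term $s_i(W-\lambda\|Z_i\|^2/N)=o(W)$. By (8) and (9), the absolute values of the remainders, summed over a set of at most $W$ indices, are at most

$$Cp^{-1/2}(k\ell+\nu k\log\omega)\,\psi(W)\le C\eta kW.$$

In particular, at most $C\sqrt\eta\,W/\log\omega$ remainders exceed $k\sqrt\eta\log\omega$ in absolute value. Since $\sqrt\eta\log\omega\to0$, this proves (c). ∎

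**The reference subset.** It is grown from the inside, much as in a forward search (Hadi, 1992). Put

$$r_{-1}(x)=\lambda\big(|x|^2-p-(u-\delta)\sqrt{2p}\big).$$

For $t\ge0$, define

$$K_t=\bigcup_{j=-1}^{t-1}\{x:r_j(x)\le0\},\qquad G_t=\{i:x_i\in K_t\},\qquad r_t=r_{G_t}.$$

Let $\Delta_0=A_{G_0}-I$, and $\Delta_t=A_{G_t}-A_{G_{t-1}}$ for $t\ge1$. There are numbers $\kappa_t$ such that

$$r_t(x)=r_{t-1}(x)-\kappa_t+\lambda\langle\Delta_t,yy'-I\rangle\qquad\text{for all }x.\tag{16}$$

Let $T$ be the first $t$ with $\kappa_t\le10W/b$.

**Lemma 9** *We have $\kappa_0=(1+o(1))v\varphi(u)\delta n$, and $\kappa_{t+1}=(b+o(1))\kappa_t$ for $t<T$. Thus $T=O(\log\omega)$ and $\kappa_T\ge5W$. For $t\le T$, the set $G_t$ is central and the following hold.*

*(a) Every $i\notin G_t$ has $r_t(x_i)\ge-2\kappa_t$. Let $f=1$, or $f(\zeta)=(\zeta^2-K)_+$ with a fixed $K\ge0$. For unit vectors $w$ and $-\kappa_t\le a\le4\kappa_t/v$,*

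$$\sum_{i\notin G_t,\ r_t(x_i)\le a}f(w'x_i)=(a+\kappa_t)\int f\varphi+o(\kappa_t).\tag{17}$$

*(b) There is one negligible set $X$ such that $r_t(x_i)\le r_{t-1}(x_i)-\kappa_t/2$ for all $i\notin X$. In particular, $r_t(x_i)\le-\kappa_t/2$ on $G_t\setminus X$.*

*(c) If $F\subset G_t$ and $k\ge\max(|F|,W)$, then $\sum_{i\in F}r_t(x_i)_+=o(nk)$.*

**Proof.** The proof of Lemma 7 gives

$$\kappa_0=n\varphi(u)\big[z-(u-\delta)-H(u-\delta)+o(\delta)\big],$$

which is the stated value. It also gives $\lambda\|\Delta_0\|\le Cn\eta p^{-1/4}$.

Suppose inductively that $t=O(\log\omega)$, that $G_t$ satisfies (13), and that

$$5W\le\kappa_j\le C\delta n,\qquad\lambda\|\Delta_j\|\le C\kappa_jp^{-1/4}\qquad(0\le j\le t).\tag{18}$$

These conditions depend only on the sets $G_0,\dots,G_t$ and the values of their points. Given this information, the other points are i.i.d. from $N(0,I)$ conditioned on $K_t^c$. Indeed, each step only reveals the points in a region determined by the earlier steps. We show that (a) has conditional probability $1-O(n^{-2})$.

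Let $x\sim N(0,I)$ be a new point. By (18) and the tail bound in Lemma 6, outside a set of probability $O(n^{-3})$ the last term of (16) at step $j$ is $O(\ell p^{-1/4}\kappa_j)=o(\kappa_j)$, for all $j\le t$. For such $x$, the sequence $r_j(x)$ decreases. Hence $x\in K_t$ if $r_t(x)\le-\kappa_t-o(\kappa_t)$, and $x\notin K_t$ if $r_t(x)>-\kappa_t+o(\kappa_t)$.

Given $w'x=\zeta$, the distance $D_{G_t}(x)$ is a quadratic polynomial in $p-1$ independent normal variables. By (13), its quadratic part has eigenvalues $1+o(1)$. After division by $\sqrt{2p}$, its characteristic function is therefore bounded by $(1+\vartheta^2/p)^{-(p-1)/4}$ at $\vartheta$. For bounded $\zeta$, its mean is $p+(h+o(1))\sqrt{2p}$, its variance is $(2+o(1))p$, and Lyapunov's condition holds.

Fourier inversion and $z-h=u$ now show that the joint density of $(w'x,r_t(x))$ at $(\zeta,r)$ is at most $C\varphi(\zeta)/n$. It equals $(1+o(1))\varphi(\zeta)/n$ for bounded $\zeta$ and $|r|\le C\delta n$. Also $\Pr(x\in K_t)=\Phi(u)+o(1)$. This gives the first claim of (a), and shows that the sum in (17), restricted to $r_t\ge-2\kappa_t$, has the stated mean.

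The summands have $j$th moments at most $C^jj!\,\kappa_t/n$. By Bernstein's inequality, a deviation $\epsilon\kappa_t$ has probability at most $2\exp(-\epsilon^2W/C)$. Since $W\gg p$, this allows a union bound over a grid of values $a$ and an $\epsilon$-net of directions. Monotonicity handles the other values of $a$. For the other directions, use

$$|f(w'x)-f(\tilde w'x)|\le|(w-\tilde w)'x|\,|(w+\tilde w)'x|,$$

together with $\|\sum x_ix_i'\|_{op}=O(\kappa_t)$ for the points concerned, which follows from the case $K=0$ on the net. This proves (a).

By (a), $G_{t+1}\setminus G_t$ consists of $(1+o(1))\kappa_t$ points, all with $|r_t|\le2\kappa_t$. Lemma 8 gives $\kappa_{t+1}=(b+o(1))\kappa_t$ and the bound on $\Delta_{t+1}$. The increments decrease geometrically, so the sets remain central. This closes the induction.

For (b), let $X_t=\{i:\lambda\langle\Delta_t,Z_i\rangle>\kappa_t/2\}$. For $t\ge1$, Lemma 8(c) gives $|X_t|=o(W/\log^2\omega)$. Applying (11) to subsets of $X_0$ of size at most $W$ gives $|X_0|\le C\eta W/\delta=o(W/\log^2\omega)$. Take $X=\bigcup_{t\le T}X_t$.

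For (c), (16) gives $r_t(x_i)\le\sum_{j\le t}\lambda|\langle\Delta_j,Z_i\rangle|$ on $G_t$. By (11) and (18), the sum of these bounds over $F$ is at most $Ck\sum\kappa_j=O(k\delta n)$. ∎

Call the points outside $G_T$ *outer points*. Put $t_i=r_T(x_i)-b\kappa_T/v$, and let $\mathcal W(a)$ be the set of outer points with $a<t_i\le a+W$. Since $\kappa_T=O(W)$, (17) gives

$$\#\{\text{outer }i:t_i\le a\}=\kappa_T/v+a+o(W)\qquad(|a|\le3W/v).\tag{19}$$

**Lemma 10** *For every $g\in\mathcal F_\beta$ there is $a\in[0,bW/v]$ with $|g\cap\mathcal W(a)|=va/b+o(W)$ such that, apart from a negligible set, $g$ contains $G_T$ and*

$$r_g(x_i)=t_i-a-Wg_i+o(W)\qquad\text{for all outer }i.\tag{20}$$

**Proof.** We show by induction on $t\le T$ that

$$|G_t\setminus g|\le\kappa_t/8,\qquad|g\setminus G_t|\le2\kappa_t/v.\tag{21}$$

For $t=0$, the set $g$ differs from $R$ in $o(\delta n)$ points, $G_0\subset R$, and $|R\setminus G_0|=(1+o(1))\kappa_0/v$.

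Assume (21) and apply Lemma 8 to $G_t$ and $g$, with $k=3\kappa_t/v$. Because $g$ is an FPC, an added point satisfies

$$-2\kappa_t\le r_t(x_i)\le\tau+\lambda|\langle\Delta,Z_i\rangle|,$$

and a removed point satisfies $r_t(x_i)>\tau-\lambda|\langle\Delta,Z_i\rangle|$. By (11) and Lemma 9(c),

$$\sum_i|s_ir_t(x_i)|\le k|\tau|+Ck^2+o(nk).$$

Since $k=o(n)$, Lemma 8(b) gives $\tau=b\sigma+o(\kappa_t)\ge-\kappa_t/6$.

Now use (14), Lemma 9(b) and $W\le\kappa_t/5$. Apart from a negligible set, $g$ contains $G_t$. Among the other points, it contains those with $r_t\le\tau-o(\kappa_t)$ and none with $r_t>\tau+W+o(\kappa_t)$.

Let $j$ be the number of points of $g\setminus G_t$ with $\tau<r_t\le\tau+W$. By (17), $0\le j\le W+o(\kappa_t)$ and $\sigma=\tau+\kappa_t+j+o(\kappa_t)$. Hence

$$\sigma=\frac{\kappa_t+j}{v}+o(\kappa_t),\qquad\tau=\frac{b(\kappa_t+j)}{v}+o(\kappa_t).$$

In particular $\tau\ge b\kappa_t/2$. So for $t<T$, the set $G_{t+1}\setminus g$ is negligible and

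$$|g\setminus G_{t+1}|=(b\kappa_t+j)/v+o(\kappa_t)\le2\kappa_{t+1}/v.$$

This proves (21). At $t=T$, take $a=b\min(j,W)/v$. ∎

The converse needs exact fixed points. They are obtained by penalized minimization, in the manner of Ekeland (1974).

**Lemma 11** *Let $a\in[0,bW/v]$ and $Q\subset\mathcal W(a)$ with $|Q|=va/b+o(W)$. Then some member of $\mathcal F_\beta$ differs from $g^0=\{i:t_i\le a\}\cup Q$ in $o(W)$ points.*

**Proof.** Put $s^0=g^0-G_T$. Removed points have $r_T>0$ and lie in $X$. Added points have $|r_T|=O(W)$. By (19), $\sum s_i^0=\kappa_T/v+a/b+o(W)$. Lemmas 8 and 9(c) give

$$r_{g^0}(x_i)=\mu_i+\varepsilon_i',\qquad\mu_i=t_i-a-Ws_i^0,$$

where $\sum_F|\varepsilon_i'|=o(W^2)$ whenever $|F|\le W$.

By construction, $i\in g^0$ exactly when $\mu_i\le0$. For $0\le r\le W$, (19) and Lemma 9(b) show that each of the intervals $[-r,0]$ and $(0,r]$ contains at most $r+o(W)$ of the $\mu_i$.

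Let $g$ arise from $g^0$ by $k_+$ additions and $k_-$ removals, with $k=k_++k_-\le W$. For $s=g-g^0$ it follows that

$$\sum_i s_ir_{g^0}(x_i)\ge\tfrac12(k_+^2+k_-^2)-o(W^2).$$

Apply (4) to $g^0$ and $g$. By (13), $\|M\|_{op}=o(n)$. By Lemmas 6 and 7, $\|M\|^2\le kp^2+o(Wp^2)$. Expanding both logarithms to second order gives

$$\begin{aligned}\lambda n(g^0)\,(L(g)-L(g^0))&\ge\tfrac12(k_+^2+k_-^2)-\tfrac b2(k_+-k_-)^2-\tfrac12kW-o(W^2)\\&\ge\tfrac v4k^2-\tfrac12kW-o(W^2).\end{aligned}\tag{22}$$

Fix a small $\epsilon>0$ and let $k_0=\lceil4\epsilon W/v\rceil$. Minimize

$$\lambda n(g^0)L(g)+\tfrac12(1-\epsilon)W\,|g\triangle g^0|$$

over all $g$ with $|g\triangle g^0|\le k_0$. By (22), the value at distance $k_0$ exceeds the value at $g^0$. So a minimizer $g$ has distance less than $k_0$.

If $g$ were not an FPC, one could add a point with $D_g\le c$ or remove a point with $D_g>c$. By (5), this lowers $L$ by at least $(1-o(1))p^2/(2n(g)^2)$. The first term of the objective then falls by at least $(1-o(1))W/2$, while the penalty rises by at most $(1-\epsilon)W/2$. This contradicts minimality.

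So $g\in\mathcal F_\beta$, and $\epsilon$ was arbitrary. ∎

**Proof of Theorem 4(b).** By (20), a member of $\mathcal F_\beta$ is determined by three things:

- the integer part of $a$;
- its choice among the $W+o(W)$ outer points with $a-o(W)\le t_i\le a+W+o(W)$;
- a negligible set of exceptions.

Hence $|\mathcal F_\beta|\le2^{W+o(W)}$.

Conversely, take $a=bW/(2v)$. There are $2^{W+o(W)}$ sets $Q\subset\mathcal W(a)$ of size $\lfloor W/2\rfloor$, and Lemma 11 applies to each. One FPC is within distance $o(W)$ of only $2^{o(W)}$ of the resulting sets $g^0$. ∎

**Proof of Theorem 4(c).** By Lemma 10, up to $o(W)$ points every member lies between $G_T\cup\{t_i\le0\}$ and $G_T\cup\{t_i\le W/v\}$. By (19), these sets differ in $W/v+o(W)$ points. Lemma 11 approximates the first with $a=0$ and $Q=\emptyset$, and the second with $a=bW/v$ and $Q=\mathcal W(a)$. ∎

**Proof of Theorem 4(d).** Call an outer point *near* if $r_T\le4\kappa_T/v$. By (17) with large $K$, any $o(W)$ near points satisfy $\sum(w'x_j)^2=o(W)$, uniformly in the unit vector $w$. By (10), the same holds for a negligible set.

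Let $g\in\mathcal F_\beta$ and $s=g-G_T$. By Lemma 10, the support of $s$ consists of near points and a negligible set. With (17) we obtain $\|Z(s)\|_{op}=O(W)$ and

$$\sum_js_j\big((w'x_j)^2-1\big)=\sum_{j\in g\cap\mathcal W(a)}\big((w'x_j)^2-1\big)+o(W).\tag{23}$$

For standard normal $\zeta$, the positive and negative parts of $\zeta^2-1$ both have mean $2\varphi(1)$. So by (17), the absolute value of (23) is at most $2\varphi(1)W+o(W)$.

Both extremes are attained up to $o(W)$. Let $Q^*$ be $\{j:(w'x_j)^2>1\}$ or its complement. The function $a\mapsto|Q^*\cap\mathcal W(a)|-va/b$ is nonnegative at $0$, is at most $o(W)$ at $bW/v$, and has jumps of size $o(W)$. It is therefore $o(W)$ somewhere. Apply Lemma 11 there with $Q=Q^*\cap\mathcal W(a)$. The resulting FPC differs from $g^0$ in $o(W)$ near points and a negligible set, which changes the left side of (23) by $o(W)$.

By (13) and (15), $A_g-A_{G_T}=-Z(s)/n(G_T)$ up to an error of operator norm $o(W/n)$. With $w_i=x_i/|x_i|$, it follows for every $i$ that

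$$r_g(x_i)=r_T(x_i)-h\sqrt{p/2}\,\sum_js_j\big((w_i'x_j)^2-1\big)+o(p^2).$$

Thus the maximum and minimum of $r_g(x_i)$ over $\mathcal F_\beta$ are $r_T(x_i)\pm V+o(p^2)$. It remains to count the points with $|r_T(x_i)|\le(1+o(1))V$.

If $n=O(p^2)$, then $\gamma$ is bounded away from zero. By (12), $r_T(x_i)=n\varphi(u)(\xi_i-u+o(1))$ for all but $o(n)$ points, and the formula follows.

If $n/p^2\to\infty$, choose $t<T$ with $4V\le\kappa_t=O(V)$. By Lemma 9(b), the points of $G_t\setminus X$ have $r_T\le-2V$. By Lemma 8, all but a negligible set of points satisfy $r_T=r_t-\tau+o(V)$, where

$$\tau=\kappa_{t+1}+\dots+\kappa_T\in[0,\kappa_t/v].$$

Now (17) gives the count $(2+o(1))V$. This agrees with the stated formula because $\gamma\to0$. ∎

**Proof of Theorem 5.** By Theorem 4(a), the modified algorithm never falls below $\beta n$ points. Every change lowers $L$, so it terminates in some $g\in\mathcal F_\beta$ for which no single change lowers $L$. By (5),

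$$r_g(x_i)\le-W/2+o(W)\quad(i\in g),\qquad r_g(x_i)\ge W/2-o(W)\quad(i\notin g).$$

Together with (19) and (20), this shows that $g$ equals $G_T\cup\{t_i\le a+W/2\}$ up to $o(W)$ points. Lemma 10 then forces $va/b=W/2+o(W)$. So every result differs in $o(W)$ points from the single set $G_T\cup\{t_i\le W/(2v)\}$. ∎
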